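# On the Limits of Learning the Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lathrop showed that the Halting Problem is learnable from positive examples, with no false positives. We determine all target classes, computable or not, that a Turing machine can learn from a number of positive examples independent of the distribution. They are the classes of finite *rank*, an invariant defined here. For a class of rank $d$ containing an uncomputable target, the sample complexity is $\Theta((d+\log\delta^{-1})/\epsilon)$. The best worst-case expected error from $m$ examples, without false positives, is exactly $(d+1)/(m+1)$, and for every $d$ a single problem attains it. When negative examples are also available, a problem is learnable from such a sample if and only if it is not superterse in the sense of bounded query theory, and we again obtain matching bounds. For the Halting Problem we keep Lathrop's polynomial expected time while using an optimal number of examples up to a constant factor, and we show that distribution-independent polynomial time is impossible.

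## 1 INTRODUCTION

Which uncomputable problems can a machine learn, and from how many examples? Lathrop (1996, Theorem 2) showed that the Halting Problem is one of them. His algorithm sees only halting programs. It outputs a total predicate that accepts no negative instance and, with probability $1-\delta$, accepts all but an $\epsilon$ fraction of the positive ones. Its expected time is polynomial in $1/\epsilon$, $1/\delta$, and the mean length and run-time of the examples.

That algorithm draws on the order of $K^2/(\epsilon\delta)$ examples, where $K$ is a run-time threshold that depends on the distribution. Its target class has one member. Lathrop asks whether this restriction can be removed, and whether the time bound can be freed from the distribution.

We extend the theorem to every target class of finite rank, with an optimal sample size that does not depend on the distribution. We also prove that no other class is learnable from such a sample of positive examples. We then give the corresponding classification of problems when negative examples are allowed.

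### 1.1 ORGANIZATION

Section 2 collects the tools. Section 3 contains the main result: the algorithm for positive examples (Theorem 1), and its converse and exact error rate (Theorem 2). Section 4 adds negative examples (Theorem 3). Section 5 returns to the Halting Problem (Theorem 4). Section 6 discusses limitations.

### 1.2 BACKGROUND

We use the model of Valiant (1984) in the form given by Kearns (1990). Instances are binary strings. A *target* is a nonempty set $c$ of instances, a *class* is any nonempty collection of targets, and a *problem* is a class with one target. The oracles POS and NEG return independent draws from unknown distributions $\mathbf D^+$ on $c$ and $\mathbf D^-$ on its complement.

A *learner* is a Turing machine that may toss coins and call the oracles, and that outputs a program. The program's *positive error* is the $\mathbf D^+$-probability that it fails to return 1. Its *negative error* is the $\mathbf D^-$-probability that it fails to return 0. (If there are no negative instances, NEG and the negative error are omitted.) The learner *$(\epsilon,\delta)$-learns* a class if, for every target and all distributions, with probability at least $1-\delta$ it outputs a program with both errors at most $\epsilon$. The parameters are rationals in $(0,1)$.

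A class is *learnable from a fixed sample* if some learner, given $\epsilon$ and $\delta$, does this with a number of calls bounded in terms of $\epsilon$ and $\delta$ alone. The least possible bound is the *sample complexity*. Bounding the expected number of calls would give the same learnable classes, by Markov's inequality. Some bound is needed to make the question interesting: without one, any target can be learned by memorizing examples until fresh draws show that little mass remains.

### 1.3 INTUITION

A halting program supplies its own proof of membership. In other classes, an instance may be provably positive only once other instances are known to be positive. A class has rank at most $d$ if, among any $d+1$ positive instances, one can eventually be certified from the others.

The learner would like to accept everything that can be certified from its sample. However, the search for a certificate need not end, and the output must be total. The learner therefore waits until it has found the certificates that are promised *inside* the sample, and uses the elapsed time as a deadline for future instances. We show that the deadline costs exactly one unit in the worst case: the error is $(d+1)/(m+1)$, where an unending search would give at most $d/(m+1)$.

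Conversely, a learner that sees only positive examples can rarely afford to accept any particular negative instance. So frequent acceptance is itself a certificate.

### 1.4 RELATED WORK

Learning a deadline from examples is Lathrop's idea. His Theorem 1 does so with $16/(\epsilon\delta)$ examples and a run-time oracle. Calude and Dumitrescu (2020) also choose a halting deadline statistically. For a single deadline, the upper bound in 4.A below is the tolerance bound of Wilks (1941).

For learners that need not be computable, learning from positive examples is well understood (Natarajan 1987; Geréb-Graus 1989; Hanneke 2024; Ben-David et al. 2026). Improper learnability there means that the intersection closure of the class has finite VC dimension. Every single problem is trivial in that theory, whereas we find problems of every rank $0,1,2,\dots,\infty$. Our definition of rank is modeled on the inference dimension of Kane et al. (2017), with inference required to be recursively enumerable (r.e.).

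Agarwal et al. (2020) and Sterkenburg (2022) study computable learning from labeled examples. Delle Rose et al. (2023) characterize the agnostic case by the *effective VC dimension*, which requires an algorithm to name an incorrect labeling of any sufficiently large set of instances. Kattermann and Krapp (2025) characterize proper realizable learning with computable sample bounds. Neither characterization covers Lathrop's theorem. A proper learner would have to output a decision procedure for halting, and the Halting Problem has infinite effective VC dimension by the recursion theorem.

Superterse sets come from Beigel (1987) and Beigel et al. (1993). Their description by lists of labelings, reproved in 3.C, is known from that theory; our contribution is the equivalence with learning. Section 4 builds on the one-inclusion predictor of Haussler et al. (1994) and on Aden-Ali et al. (2023). The count in Lemma 1 is a set-pair argument in the style of Füredi and Tuza (1985). Our lower bounds use the hard distributions of Blumer et al. (1989) and Ehrenfeucht et al. (1989). Lemma 3 adapts the computable no-free-lunch argument of Agarwal et al. and Sterkenburg to learners that may diverge on false data.

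## 2 MATHEMATICAL PRELIMINARIES

A sample is a multiset. Its *entries* are regarded as distinct even when their values coincide, and $U-u$ is the sample $U$ with the entry $u$ removed. A *labeling* of a finite set of instances is a map from it to $\{0,1\}$.

For time bounds we use multitape machines. As in Lathrop (1996), a learner need not read a whole example: a call takes one step, and the first $s$ symbols of any of $m$ interleaved examples can be read in $O(ms)$ steps. We use the recursion theorem freely.

### 2.1 STANDARD FACTS

**Fact 1** (Bollobás 1965). Let $(Y_i,B_i)$ be pairs of sets with $|Y_i|=k$ and $|B_i|\le b$, such that $Y_i\cap B_j=\emptyset$ exactly when $i=j$. There are at most $\binom{b+k}{k}$ pairs.

**Fact 2** (Sauer 1972; Haussler et al. 1994). Let $H$ be a set of labelings of $n$ points with VC dimension at most $d$; that is, no $d+1$ points receive all $2^{d+1}$ labelings. Then $|H|\le\sum_{i\le d}\binom ni$. The *one-inclusion graph*, which joins members of $H$ differing at exactly one point, has an orientation with all out-degrees at most $d$.

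**Fact 3** (Aden-Ali et al. 2023, main theorem). There is an absolute constant $C_0$ with the following property. Let $f(x;S)$ be a predictor that ignores the order of the labeled sample $S$. Suppose that every sample $U$ labeled by $c$ has at most $b$ entries $u$ misclassified by $f(\cdot\,;U-u)$. Draw $m$ independent examples from any distribution, labeled by $c$, where $4\mid m$, and let $S_i$ consist of the first $i$. With probability at least $1-\delta$, the average error of the predictors $f(\cdot\,;S_i)$, $m/4\le i<m$, is at most $C_0(b+\ln(2/\delta))/m$.

**Fact 4.** Run a learner on a given sample, or on given distributions with finite support and rational masses. Consider an r.e. event about its output, such as "the output program returns 1 on $x$." The statement that this event has probability greater than a given rational is r.e., uniformly in the data. Indeed, we can enumerate the finite runs witnessing the event and add their probabilities.

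### 2.2 LEMMAS

**Lemma 1.** Let $h$ map finite samples from $c$ to sets of instances. Suppose that

(i) $S\subseteq S'$ implies $h(S)\subseteq h(S')$, and

(ii) every sample $U$ has at most $b$ entries $u$ with $u\notin h(U-u)$.

Let $S$ consist of $m$ draws from $\mathbf D^+$, and put $\mathrm{err}=\mathbf D^+(c\setminus h(S))$. Then $\mathbb E[\mathrm{err}]\le b/(m+1)$, and for every integer $k\ge1$,
$$\Pr[\mathrm{err}>\epsilon]\le\left(\frac{b+k}{\epsilon m}\right)^k .$$

*Proof.* The first claim follows from (ii) and the symmetry of $m+1$ draws.

For the second, let $U$ consist of $m+k$ draws. Call a set $Y$ of $k$ entries *missed* if none of them lies in $h(U-Y)$. By symmetry, $\mathbb E[\mathrm{err}^k]$ is the expected number of missed sets divided by $\binom{m+k}{k}$.

For each missed $Y$, choose a minimal $B_Y\subseteq U-Y$ that meets every other missed set. One exists because $U-Y$ meets every other $k$-set. If $u\in B_Y$, minimality gives a missed $Y'$ with $Y'\cap B_Y=\{u\}$. Then $B_Y-u\subseteq U-Y'$, so $u\notin h(B_Y-u)$ by (i). Applying (ii) to $B_Y$ gives $|B_Y|\le b$.

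By Fact 1 there are at most $\binom{b+k}{k}$ missed sets. Hence
$$\mathbb E[\mathrm{err}^k]\le\prod_{i=1}^k\frac{b+i}{m+i}\le\left(\frac{b+k}{m}\right)^k,$$
and Markov's inequality finishes the proof. □

In the next two lemmas, fix instances $x^+\in c$ and $x^-\notin c$.

**Lemma 2.** If a learner $(\epsilon,\delta)$-learns an uncomputable $c$ with at most $m$ calls to POS and NEG, then $(1-\epsilon)^m\le2\delta$. If it is deterministic, then $(1-\epsilon)^m\le\delta$. In particular, $m\ge\ln(1/\delta)/(4\epsilon)$ when $\epsilon,\delta\le1/4$.

*Proof.* Suppose $(1-\epsilon)^m>2\delta$, and choose $\epsilon'\in(\epsilon,1)$ with $(1-\epsilon')^m>2\delta$. In the *idle run* of the learner, every call is answered by $x^+$ or $x^-$, as appropriate.

Given $x\ne x^\pm$, start with point masses on $x^+$ and $x^-$, and move mass $\epsilon'$ to $x$ on the side where $x$ belongs. We can couple the resulting run to the idle run so that they coincide on an event of probability $(1-\epsilon')^m$, independent of the learner's coins. A program that does not return the correct value on $x$ has error greater than $\epsilon$. So the idle run outputs a program correct on $x$ with probability at least $1-\delta/(1-\epsilon')^m>1/2$.

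By Fact 4 we can now decide $x$ by searching for the answer that has probability greater than $1/2$. This is a contradiction. For a deterministic learner any positive probability suffices, so the factor 2 can be dropped. □

For the last lemma, let $\epsilon\le1/16$, and let $\mathcal L$ be a learner that is stopped if it attempts more than $m$ calls. Let $Z$ be a set of $n\ge1$ instances other than $x^\pm$. For a labeling $\sigma$ of $Z$, let $\mathbf D^+_\sigma$ give mass $16\epsilon/n$ to each $z$ with $\sigma(z)=1$, and the rest to $x^+$. Define $\mathbf D^-_\sigma$ likewise from the zeros of $\sigma$ and $x^-$.

Say that $\sigma$ *passes* if, on these distributions, with probability greater than $2/3$, $\mathcal L$ outputs a program that returns $\sigma(z)$ for at least $7n/8$ of the $z\in Z$. Passing is r.e. by Fact 4.

**Lemma 3.** If $\sigma$ is the true labeling and $\mathcal L$ meets the $(\epsilon,1/4)$ guarantee on $\mathbf D^\pm_\sigma$, then $\sigma$ passes. For any $\mathcal L$, if $n\ge96\epsilon m$ then some labeling does not pass.

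*Proof.* When both errors are at most $\epsilon$, the program fails on at most $n/16$ points of each sign. This proves the first claim.

For the second, choose $\sigma$ uniformly. Implement each call as follows. With probability $16\epsilon$, *probe* a uniform $z\in Z$, and return it if $\sigma(z)$ matches the oracle called. In all other cases return $x^+$ or $x^-$. Draw the probes for all $m$ calls in advance, independently of $\sigma$.

A given $z$ is probed with probability at most $16\epsilon m/n\le1/6$. If it is not probed, the run is independent of $\sigma(z)$. So the expected fraction of correct answers is at most $1/2+1/12=7/12$. If every labeling passed, this fraction would exceed $(2/3)(7/8)=7/12$. □

## 3 LEARNING FROM POSITIVE EXAMPLES

This section identifies the classes learnable from a fixed sample using POS alone.

A *certifier of order $d$* for a class $C$ is a Turing machine $V$, taking a finite set $B$ of instances and an instance $x$, such that for every $c\in C$:

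- **Soundness.** If $B\subseteq c$ and $V(B,x)$ halts, then $x\in c$.
- **Completeness.** Every $(d+1)$-element set $Z\subseteq c$ contains an $x$ for which $V(Z\setminus\{x\},x)$ halts.

The *rank* of $C$ is the least order of a certifier, or $\infty$ if there is none. Here are some examples.

- The Halting Problem, like any nonempty r.e. set, has rank 0.
- The equivalence classes of an r.e. equivalence relation form a class of rank at most 1. For instance, the target may be the set of finite presentations of an unknown group.
- The sets of programs that halt with output in an unknown linear subspace of $\mathbb Q^k$ form a class of rank at most $k$. The certifier runs the programs and checks that the output of $x$ is spanned by the outputs of $B$.
- The uncountable class of cuts $\{q\in\mathbb Q:q<\alpha\}$ has rank 1.

### 3.1 THE LEARNING ALGORITHM

Fix a certifier $V$ of order $d$. For a multiset $B$ of $d$ instances, write $B\vdash_t x$ if both of the following hold:

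- $x$ and all members of $B$ have length at most $t$;
- either $x$ occurs in $B$, or $V$ halts within $t$ steps on the underlying set of $B$ and $x$.

A *group* is a set $Z$ of $d+1$ entries of a sample. Its *cost* $\tau(Z)$ is the least $t$ such that $Z-u\vdash_t u$ for some $u\in Z$. Every group of positive entries has finite cost, because either it repeats a value or completeness applies.

The algorithm $\mathcal A$ has an integer parameter $g\ge1$. The choice $g=1$ gives the least error. Larger values let it ignore a few expensive groups, which controls the time.

1. Set $k\leftarrow\lceil\log_2(1/\delta)\rceil$ and $m\leftarrow\lceil2(g(d+1)+k)/\epsilon\rceil$.
2. Draw a sample $S$ by calling POS $m$ times.
3. Try $t=0,1,2,\dots$, and stop at the first $t$ for which $S$ does not contain $g$ disjoint groups of cost greater than $t$.
4. Output a program that stores $t$ in unary, together with the entries of $S$ of length at most $t$. On input $x$ it returns 1 if $B\vdash_t x$ for some $d$ stored entries $B$, and 0 otherwise.

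We also use steps 2–4 with other values of $m$.

### 3.2 PROOF THAT $\mathcal A$ LEARNS EVERY CLASS OF FINITE RANK

**Theorem 1.** Let $C$ have a certifier of order $d$. For every $c\in C$ and every $\mathbf D^+$:

**1.A** $\mathcal A$ halts on every positive sample. Its output is total, has no false positives, and can be evaluated in time polynomial in its own length and that of its input.

**1.B** For every $m$, the expected positive error is at most $g(d+1)/(m+1)$. With $m$ as in step 1, the positive error is at most $\epsilon$ with probability at least $1-\delta$.

**1.C** Fix an integer $a\ge1$, and let $\mu=\mathbb E[\tau^{1/a}]$ for a group of $d+1$ independent draws. With $g=3a$, the expected run-time is polynomial in $1/\epsilon$, $\log(1/\delta)$ and $\mu$. The polynomial depends only on $V$, $d$ and $a$.

**Proof.**

**1.A** Whether a group has cost greater than $t$ is decidable. Step 3 stops no later than the largest cost in the sample. The output program runs $V$ for at most $t$ steps on each choice of $d$ stored entries, which takes polynomial time for fixed $d$. By soundness it accepts only members of $c$. □ (1.A)

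**1.B** Write $t(S)$ for the deadline in step 3 and $h(S)$ for the set accepted in step 4. Adding entries to $S$ cannot decrease $t(S)$, so it cannot shrink $h(S)$. This is condition (i) of Lemma 1.

For condition (ii), take a nonempty sample $U$ and let $E$ be the set of entries $u$ with $u\notin h(U-u)$. Choose an entry $w$ of $U$ minimizing $t(U-w)$, and call the minimum $t_0$.

Every group $Z\subseteq E\setminus\{w\}$ has cost greater than $t_0$. Otherwise $Z-u\vdash_{t_0}u$ for some $u\in Z$. Since $t_0\le t(U-u)$, this would give $u\in h(U-u)$, contrary to $u\in E$.

By the definition of $t_0$, the sample $U-w$ does not contain $g$ disjoint groups of cost greater than $t_0$. Therefore $|E\setminus\{w\}|<g(d+1)$, and so $|E|\le g(d+1)$.

Lemma 1 now applies with $b=g(d+1)$. For the $m$ and $k$ of step 1, it bounds the failure probability by $2^{-k}\le\delta$. □ (1.B)

**1.C** Testing one deadline $s$ in step 3 takes $m^{O(1)}(s+1)$ steps. It requires reading prefixes of length $s+1$, making $O(m^{d+1})$ clocked runs of the fixed machine $V$, and searching exhaustively for $g$ disjoint groups. The total time is therefore $m^{O(1)}(t(S)+1)^2$.

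If $t(S)>s$, the sample contains $g$ disjoint groups of cost greater than $s$. Disjoint groups are independent, so
$$\Pr[t(S)>s]\le\frac{\left(m^{d+1}\Pr[\tau>s]\right)^g}{g!}.\tag{1}$$
Markov's inequality gives $\Pr[\tau>s]\le\mu s^{-1/a}$. With $g=3a$ and $R=(m^{d+1}\mu)^a$, we obtain $\Pr[t(S)>s]\le(R/s)^3$. Hence
$$\mathbb E[t(S)^2]\le R^2+\int_R^\infty 2s\,(R/s)^3\,ds=3R^2 .$$
□ (1.C)

### 3.3 PROOF THAT $\mathcal A$ IS OPTIMAL

Call a learner that uses $m$ positive examples *safe* for $c$ if, on every sequence in $c^m$, it almost surely outputs a total predicate with no false positives. Both Lathrop's output predicates and ours have this form. Only 2.C assumes safety. The lower bounds in 2.A and 2.B allow false positives and partial programs.

**Theorem 2.** Let $\epsilon,\delta\le1/4$.

**2.A** If some learner $(\epsilon,\delta)$-learns $C$ with at most $m$ calls to POS and none to NEG, then $C$ has rank at most $13\epsilon m+1$.

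**2.B** A class is learnable from a fixed sample of positive examples if and only if its rank $d$ is finite. If it contains an uncomputable target, its sample complexity is then
$$\Theta\!\left(\frac{d+\log(1/\delta)}{\epsilon}\right),$$
with absolute constants.

**2.C** For every $d\ge0$ there is a problem $c_d$ of rank exactly $d$ such that, for all $m\ge\max(d,1)$,
$$\min_{\text{safe learners}}\ \sup_{\mathbf D^+}\ \mathbb E[\text{positive error from $m$ examples}]=\frac{d+1}{m+1}.$$
For $c_0$ one may take the Halting Problem.

**Proof.**

**2.A** Let $\mathcal L$ be the learner. Let $V(B,x)$ search for a rational distribution on $B$ under which, with probability greater than $1/4$, $\mathcal L$ outputs a program accepting $x$. By Fact 4, we can make $V$ halt exactly when such a distribution exists.

For soundness, suppose $B\subseteq c$ and $x\notin c$. Take $\mathbf D^-$ to be the point mass on $x$. A program accepting $x$ has negative error 1. So under any distribution on $B$, such a program is output with probability at most $\delta\le1/4$.

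For completeness, let $n=\lfloor13\epsilon m\rfloor+1$ and take distinct $z_0,\dots,z_n\in c$. Let $P$ give mass $4\epsilon/n$ to each of $z_1,\dots,z_n$, and the rest to $z_0$. Under $P$, with probability at least $3/4$ the output accepts at least $3n/4$ of $z_1,\dots,z_n$. So some $z_i$ with $i\ge1$ is accepted with probability at least $9/16$.

Move the mass of $z_i$ to $z_0$. This changes the law of $m$ draws by at most $4\epsilon m/n<4/13$ in total variation. Thus $z_i$ is still accepted with probability greater than $9/16-4/13>1/4$, now under a distribution on the other $n$ points. Hence $V$ is a certifier of order $n$. □ (2.A)

**2.B** Theorem 1 with $g=1$ gives sufficiency and the upper bound. Part 2.A gives necessity and $m\ge(d-1)/(13\epsilon)$. Lemma 2 gives $m\ge\ln(1/\delta)/(4\epsilon)$. □ (2.B)

**2.C** For a learner $\mathcal L$ and a sequence $S$ of $m$ examples, let $\operatorname{rej}(S,x)$ be the probability that $\mathcal L$ outputs a program returning 0 on $x$. If $\mathcal L$ is safe, $S$ is positive and $x$ is negative, then $\operatorname{rej}(S,x)=1$.

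We construct $c_d$ with a certifier of order $d$ and the following property.

> $(*)$ For every $m\ge1$, every safe learner using $m$ examples, and every $N\ge1$, there are distinct $x_1,\dots,x_N\in c_d$ as follows. Let $S\in\{x_1,\dots,x_N\}^m$, and suppose $x_i$ does not occur in $S$. If $i$ exceeds all indices in $S$, or if fewer than $d$ distinct indices in $S$ are below $i$, then $\operatorname{rej}(S,x_i)>1-1/N$.

**2.C.i** *Property $(*)$ suffices.* Take $\mathbf D^+$ uniform on $x_1,\dots,x_N$. As $N\to\infty$, the $m$ examples and a test instance are distinct with probability tending to 1. Given that they are distinct, the test index is the largest, or one of the $d$ smallest, with probability $(d+1)/(m+1)$. So every safe learner has worst-case expected error at least $(d+1)/(m+1)$.

Theorem 1 with $g=1$ attains this value. It would give a smaller value if there were a certifier of smaller order, so the rank is exactly $d$.

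**2.C.ii** *The case $d=0$.* Let $c_0$ be the Halting Problem, and choose any $x_1\in c_0$. Given $x_1,\dots,x_i$, consider the set of all $x$ such that $\operatorname{rej}(S,x)>1-1/N$ for every $S\in\{x_1,\dots,x_i\}^m$. This set is r.e. and contains the complement of $c_0$. That complement is not r.e., so the set also contains infinitely many members of $c_0$. Choose a new one as $x_{i+1}$.

**2.C.iii** *The construction for $d\ge1$.* List all triples $(\mathcal L,m,N)$ effectively, numbered from 0. To the $j$th triple and each sequence $p$ of $j$ finite sets, associate the *block* of instances $(p,1),\dots,(p,N)$.

Declare $(p,1)$ *released*. For $1<i\le N$, declare $(p,i)$ released if $(p,i-1)$ is released and
$$\operatorname{rej}(S,(p,i))>1-1/N\quad\text{for all }S\in\{(p,1),\dots,(p,i-1)\}^m .$$
Being released is r.e., uniformly over all blocks.

We define finite sets $F_0,F_1,\dots$ by a non-effective induction, and put
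$$c_d=\{((F_0,\dots,F_{j-1}),\,i): j\ge0,\ i\in F_j\}.$$
Thus each positive instance records all earlier choices, as in the retraceable sets of Dekker and Myhill (1958).

At step $j$, let $(\mathcal L,m,N)$ be the $j$th triple, let $p=(F_0,\dots,F_{j-1})$, and let $1,\dots,r$ be the released indices in the block of $p$.

1. If $r<N$, set $F_j=\{1,\dots,r\}$. Since $(p,r+1)$ is not released, some positive $S$ has $\operatorname{rej}(S,(p,r+1))<1$. That instance is negative, so $\mathcal L$ is not safe.

2. Suppose $r=N$, and there are a sequence $S$ of $m$ instances from the block and an index $i$ not in $S$ such that fewer than $d$ distinct indices of $S$ are below $i$ and $\operatorname{rej}(S,(p,i))<1$. Choose one such pair and set
$$F_j=\{\text{indices of $S$ below }i\}\cup\{i+1,\dots,N\}.$$
Then $S$ is positive and $(p,i)$ is negative, so again $\mathcal L$ is not safe.

3. Otherwise set $F_j=\{1,\dots,N\}$.

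A safe learner must fall under case 3, and there $(*)$ holds with $x_i=(p,i)$.

**2.C.iv** *The certifier.* Let $V(B,(p,i))$ halt exactly when one of the following holds:

(a) $B$ contains some $(p',i')$, where $p'$ begins with $p$ followed by a set containing $i$;

(b) $(p,i)$ is released, and $B$ contains $d$ distinct instances $(p,i')$ with $i'<i$.

Suppose $B\subseteq c_d$. Rule (a) is sound because $p'$ is an initial segment of $F_0,F_1,\dots$. In rule (b), $d\ge1$ forces $p=(F_0,\dots,F_{j-1})$ for some $j$. In cases 1 and 3, every released index belongs to $F_j$. In case 2, an index with $d$ smaller members of $F_j$ must exceed the index chosen there, so it too belongs to $F_j$. Thus rule (b) is sound.

Now take $d+1$ members of $c_d$. If two lie in different blocks, rule (a) certifies the one in the earlier block. If all lie in one block, they are all released, and rule (b) certifies the one with the largest index. So $V$ has order $d$. □ (2.C)

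## 4 LEARNING WITH NEGATIVE EXAMPLES

We now allow calls to NEG and determine which problems become learnable.

A *lister of order $d$* for $c$ is an algorithm that, given any $d+1$ distinct instances, enumerates a list of their labelings that includes the true labeling and omits at least one other. It need not announce that the list is finished. The *dimension* of $c$ is the least order of a lister, or $\infty$ if there is none.

The set $c$ is *superterse* if there are no $n\ge1$ and oracle $X$ such that an algorithm decides every $n$ given instances of $c$ using at most $n-1$ queries to $X$.

### 4.1 THE LEARNING ALGORITHM

Fix a lister of order $d$. For a finite set $W$ of instances, let $H_t(W)$ consist of the labelings whose restriction to each $(d+1)$-subset of $W$ is listed within $t$ steps. This set is computable from $W$ and $t$, and has VC dimension at most $d$. Give its one-inclusion graph the lexicographically first orientation with out-degrees at most $d$ (Fact 2).

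For a correctly labeled sample $S$, let $T(S)$ be the least $t$ by which the true labeling of every set of $d+1$ distinct instances in $S$ has been listed. Put $T(S)=0$ if there is no such set.

Define a predictor $f(x;S)$ as follows. If $x$ occurs in $S$, return its label. Otherwise let $W$ consist of $x$ and the instances of $S$, and consider the two extensions of the sample's labeling to $W$.

- If both lie in $H_{T(S)}(W)$, use the value at $x$ of the head of the edge between them.
- If exactly one does, use its value at $x$.
- If neither does, return 0.

The algorithm $\mathcal B$ is:

1. Choose a multiple $m$ of 4 that is at least $4C_0(2d+1+\ln(2/\delta))/\epsilon$ and within a constant factor of it.
2. Draw $m$ labeled examples, choosing POS or NEG by a fair coin each time. Let $S_i$ consist of the first $i$.
3. Compute $T(S_i)$ for $m/4\le i<m$.
4. Output a program for the majority vote of the predictors $f(\cdot\,;S_i)$, $m/4\le i<m$.

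### 4.2 PROOF THAT $\mathcal B$ LEARNS EVERY PROBLEM THAT IS NOT SUPERTERSE

**Theorem 3.** Let $c$ be uncomputable, of dimension $d$, and let $\epsilon\le1/16$ and $\delta\le1/4$.

**3.A** If $d$ is finite, $\mathcal B$ always outputs a total predicate and $(\epsilon,\delta)$-learns $c$.

**3.B** If some learner $(\epsilon,\delta)$-learns $c$ with at most $m$ calls, then $d\le96\epsilon m$.

**3.C** The problem $c$ is learnable from a fixed sample if and only if it is not superterse. Its sample complexity is then $\Theta((d+\log(1/\delta))/\epsilon)$, with absolute constants.

**Proof.**

**3.A** True labelings are eventually listed, so step 3 ends. Once the deadlines are known, each predictor requires only a finite computation.

Let $U$ be a correctly labeled sample with instance set $W$. We count the entries $u$ misclassified by $f(\cdot\,;U-u)$. An entry whose instance is repeated is classified correctly. If $|W|\ge d+1$, let $Z$ be a $(d+1)$-subset whose true labeling takes longest to be listed. Otherwise let $Z=\emptyset$.

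For each unrepeated entry $u$ outside $Z$, we have $T(U-u)=T(U)$. All these predictions therefore use the same oriented graph on $H_{T(U)}(W)$, and the true labeling is one of its vertices. Each mistake corresponds to a different edge leaving that vertex, so there are at most $d$ such mistakes. Including $Z$, there are at most $2d+1$.

Apply Fact 3 with $b=2d+1$ to the mixture $(\mathbf D^++\mathbf D^-)/2$. With probability at least $1-\delta$, the voters have average error at most $\epsilon/4$. Their majority then has error at most $\epsilon/2$ under the mixture, and hence at most $\epsilon$ on each side. □ (3.A)

**3.B** Put $n=\lfloor96\epsilon m\rfloor+1$, and fix $x^+\in c$ and $x^-\notin c$. Given $n$ instances that include $x^+$ or $x^-$, list all labelings that agree with the known value. Given any other $n$ instances, list the labelings that pass in the sense of Lemma 3. That lemma shows that this is a lister of order $n-1$. □ (3.B)

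**3.C** By 3.A, 3.B and Lemma 2, it remains to show that $c$ has finite dimension exactly when it is not superterse.

If $n$ instances can be decided with $n-1$ queries, run the algorithm in parallel on all $2^{n-1}$ answer sequences and list its outputs. This is a lister of order $n-1$.

Conversely, take a lister of order $d$ and a set $W$ of at most $2d+1$ instances. The set $\bigcup_t H_t(W)$ is r.e. uniformly in $W$, contains the true labeling, and has VC dimension at most $d$. By Fact 2 its size is at most $\sum_{i\le d}\binom{2d+1}{i}=2^{2d}$. Let the oracle store, for each $W$, the $2d$ bits giving the position of the true labeling in a fixed enumeration without repetitions. Then $2d$ queries decide $2d+1$ instances. □ (3.C)

### 4.3 THREE EXAMPLES

Standard recursion-theoretic arguments now locate some familiar problems.

**Boolean combinations of $k$ r.e. sets** are learnable from $O((\log(k+1)+\log(1/\delta))/\epsilon)$ examples. Given $n$ instances, run the $k$ enumerations and list each successive guess at the labeling. At most $kn+1$ labelings appear, which is less than $2^n$ for some $n=O(\log(k+1))$.

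**Non-halting** is therefore learnable with NEG, but it has infinite rank. Given a proposed certifier of order $d$, use the recursion theorem to build $d+1$ distinct instances that watch for one of them to be certified from the rest. The first to be certified halts, and the others run forever. If none is certified, completeness fails. If one is, soundness fails.

**Totality**, the problem of whether a program halts on every input, is not learnable from a fixed sample even with NEG. Given a proposed lister of order $d$, build distinct programs $M_0,\dots,M_d$ that run it on themselves. Let $\sigma_s$ be the lexicographically first labeling not listed by step $s$. This sequence settles on a labeling $\sigma$ that is never listed. On input $s$, let $M_i$ halt if it finds $s'\ge s$ with $\sigma_{s'}(M_i)=1$. Then $\sigma$ is the true labeling, a contradiction.

## 5 THE COST OF LEARNING THE HALTING PROBLEM

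Let $\lambda$ and $\rho$ be the mean length and run-time of a positive instance, and let $l$ and $r$ be the corresponding $(1-\epsilon/16)$-quantiles. We encode program-input pairs so that $|\langle M,I\rangle|=|I|+\kappa_M$ for binary inputs $I$, where $\kappa_M$ depends only on $M$.

**Theorem 4.** Let $\epsilon,\delta<1/2$.

**4.A** A deterministic safe learner $(\epsilon,\delta)$-learns the Halting Problem from $\lceil\ln\delta/\ln(1-\epsilon)\rceil$ positive examples. No deterministic learner $(\epsilon,\delta)$-learns any uncomputable problem from fewer, even with NEG.

**4.B** From $O(\epsilon^{-1}\log\delta^{-1})$ positive examples, $\mathcal A$ learns the Halting Problem in expected time polynomial in $1/\epsilon$, $\log(1/\delta)$, $\lambda$ and $\rho$. With another choice of $g$ and the same order of sample size, its time is polynomial in $1/\epsilon$, $\log(1/\delta)$, $l$ and $r$ with probability at least $1-\delta$.

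**4.C** Suppose that a learner, given $n$, $(1/16,1/4)$-learns the Halting Problem under all distributions on instances of length at most $n$, with at most $m(n)$ calls to POS and NEG. Suppose also that, in these runs, the learner and its output program take at most $\Phi(n)$ steps on such instances, for some computable $\Phi$. Then $m(n)=\Omega(2^n)$. In particular, no learner with polynomially evaluatable hypotheses runs in time polynomial in $n$.

**Proof.** For the upper bounds, use the certifier of order 0 that simulates $x$.

**4.A** Run $\mathcal A$ with $g=1$ and the stated number $m$ of examples. Its deadline is the largest cost in the sample. Let $s\ge0$ be the least integer with $\Pr[\tau>s]\le\epsilon$. The error exceeds $\epsilon$ only if every example has cost less than $s$, which has probability at most $(1-\epsilon)^m\le\delta$. The lower bound is Lemma 2. □ (4.A)

**4.B** Universal simulation has polynomial overhead. So there are an integer $a$ and a constant $\kappa$ such that $\tau(x)^{1/a}$ is at most $\kappa$ times the sum of the length and run-time of $x$. Then $\mu\le\kappa(\lambda+\rho)$, and Theorem 1 gives the first claim.

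For the second, take $g=8k$, so that $\epsilon m\le19k$. Since $d=0$, step 3 only counts examples, and the time remains polynomial in $m$ and the deadline. For $s=(\kappa(l+r))^a$ we have $\Pr[\tau>s]\le\epsilon/8$. By (1),
$$\Pr[t(S)>s]\le\left(\frac{e\,\epsilon m}{8g}\right)^g\le\left(\frac{19e}{64}\right)^{8k}\le2^{-k}\le\delta .$$
□ (4.B)

**4.C** Fix a halting instance $x^+$ and a non-halting instance $x^-$. By the recursion theorem there is a program $M$ that behaves as follows on inputs $I$ whose length $j$ exceeds $|x^+|$ and $|x^-|$.

It forms $Z=\{\langle M,I'\rangle:|I'|=j\}$ and $n=j+\kappa_M$. It cuts the learner off after $\lfloor2^j/6\rfloor$ calls or $\Phi(n)$ steps, and cuts the output program off after $\Phi(n)$ steps. For this clocked learner, passing is decidable. By Lemma 3 with $\epsilon=1/16$, some labeling of $Z$ does not pass. The program $M$ finds the first such labeling $\sigma$, and halts if and only if $\sigma(\langle M,I\rangle)=1$.

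The labeling $\sigma$ depends only on $j$, so it is the true labeling of $Z$. If $m(n)\le2^j/6$, the cutoffs have no effect on $\mathbf D^\pm_\sigma$, and Lemma 3 says that $\sigma$ passes. Hence $m(n)>2^{n-\kappa_M}/6$ for all large $n$. □ (4.C)

## 6 IMPORTANT LIMITATIONS

Our learners are built from a certifier or a lister. We do not give a procedure for finding one from a description of the class. The examples must also be correctly labeled, since a false example can make a learner wait forever.

The degree of the polynomial in 1.C grows with the rank. The predicates in 1.A are polynomially evaluatable because the deadline is written in unary; they are not faster to run than Lathrop's. Lathrop also bounds the *expected* time in terms of quantiles, by drawing an unbounded number of examples. With a fixed sample, our expected-time bound uses means, and our quantile bound holds with probability $1-\delta$.

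The exact value $(d+1)/(m+1)$ concerns safe learners and the hardest classes of rank $d$. For an individual class we determine the sample complexity only up to absolute constants. Finally, Theorem 3 is stated for single problems and gives no polynomial time bound.
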